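# Influence Spread Beats the Square-Root Sensitivity Bound in Every Directed Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how strongly an independent cascade reacts to uncertainty in its edge probabilities. Suppose the log-odds of the probabilities $p_e$ are shifted by a vector $z$ with $\|z\|_\infty\le1$. A classical argument bounds the change of any activation probability by a constant times $\|z\|_p=(\sum_e p_e(1-p_e)z_e^2)^{1/2}$. We prove that for every $\delta>0$ the change is at most $\delta\|z\|_p+C_\delta\|z\|_\infty$, where $C_\delta$ depends only on $\delta$. This holds for every directed network, with or without cycles, and every seed set.

In the logistic hyperparametric model on $n$ nodes and $m$ edges, the spread is therefore $o(n\sqrt m)$-Lipschitz in the hyperparameter. Over a confidence region of the size given by one observation per edge, robust influence maximization reduces to the ordinary problem with additive loss $o(n)$, provided that the uncertainty of each single edge tends to zero. It also follows that directed connection events with fair edges and vanishing edge influences are noise sensitive. The constant $C_\delta$ is very large, and we do not prove a saving by a power of $m$.

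## 1 Introduction

Influence maximization (IM) asks for $k$ seed nodes that start the largest expected cascade in a network. Its standard diffusion model is the independent cascade (IC) model, in which every directed edge transmits with its own probability (Kempe, Kleinberg, and Tardos 2003).

These probabilities have to be estimated. The hyperparametric model makes this feasible by deriving all of them from edge features and one vector $\theta\in\mathbb R^d$. Kalimeris, Kaplun, and Singer (2019) maximize the worst-case spread over a range of values of $\theta$, and Saha et al. (2024) do so while the network evolves.

Both methods pay twice for robustness. They process on the order of $m^d$ values of $\theta$ even for an additive error $\delta n$, and they return either a random seed set or one that exceeds the budget. These costs insure against a small change of $\theta$ causing a large change of spread.

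One scale is of particular interest. Observing each of $m$ edges once typically determines $\theta$ to within about $m^{-1/2}$. The classical sensitivity bound, which goes back to Moore and Shannon (1956), allows the spread to change by a constant fraction of $n$ at exactly this scale. This leads to our question: *can a cascade react to a change of the hyperparameter that an observation of the whole network can barely detect?*

We show that it cannot, as long as the change is spread over many edges.

**Potential Application Scenarios.** Suppose that $\theta$ is fitted from one transmission attempt on every link of a large communication network, or from one exposure along every edge of a social network. If no single edge remains very uncertain, all hyperparameters in the confidence region predict the same spread up to $o(n)$, for every seed set. This includes networks at a phase transition.

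**Organization & Contributions.** After reviewing earlier work (§2), we state the problem and show that the classical bound is attained when cascades have a deadline (§3). We then describe an exploration algorithm (§4.1), whose analysis (§4.2) gives our main result, Theorem 1. In §5 we derive its consequences for robust and dynamic IM and for noise sensitivity.

## 2 Related Work

**Influence Maximization.** Kempe, Kleinberg, and Tardos (2003) obtained a $(1-1/e-\epsilon)$-approximation. Following Borgs et al. (2014), this ratio is now achievable in nearly linear time for every budget (Seddighin 2026; Zhang 2026).

**Robust IM.** He and Kempe (2016) proved strong hardness results for robust seeding. Chen et al. (2016) showed that small parameter errors matter near the phase transition of a random graph. Kalimeris, Kaplun, and Singer (2019) proved the Lipschitz bound $nm$ for all $1$-Lipschitz link functions.

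**Dynamic IM.** Peng (2021) gave an efficient algorithm for growing networks and a conditional lower bound for fully dynamic ones. Saha et al. (2024) combined his approach with multiplicative weights over sampled hyperparameters.

**Sensitivity of Connection Probabilities.** Square-root bounds hold for relay networks (Moore and Shannon 1956), for monotone functions in terms of decision-tree cost (O'Donnell and Servedio 2007), and for two-arm events in percolation (Aizenman, Kesten, and Newman 1987; Hutchcroft 2020).

Stronger bounds or noise sensitivity are known for special families. These include series-parallel networks (Boppana 1989), planar lattices (Benjamini, Kalai, and Schramm 1999; Schramm and Steif 2010), and hierarchical lattices (Alves et al. 2026). We know of no earlier improvement, beyond constant factors, that holds for all directed networks.

Our proof borrows the martingale view of explorations from O'Donnell and Servedio, the decomposition into ponds from invasion percolation (Wilkinson and Willemsen 1983), and relative entropy along an exploration from Dewan and Muirhead (2023). It also uses the standard sprinkling coupling.

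## 3 Preliminaries

### 3.1 Diffusion Models and Influence Functions

A network is a finite directed multigraph with $n$ nodes and $m$ edges. Each edge $e$ is independently *open* with probability $p_e$, and *closed* otherwise. We write $S\to t$ if an open path leads from $S$ to $t$. The spread of $S$ is $\sigma_p(S)=\sum_t\Pr_p(S\to t)$.

An edge $e$ is *pivotal* if $S\to t$ holds with $e$ open and fails with $e$ closed. This event does not depend on the state of $e$. Its probability is the *influence* $\mathrm{Inf}_e=\partial\Pr_p(S\to t)/\partial p_e$.

### 3.2 Robust Influence Maximization

In the logistic hyperparametric model, edge $e$ has features $x_e\in[-1,1]^d$, and
$$\log\frac{p_e}{1-p_e}=\theta^\top x_e .$$
We write $\sigma_\theta$ for the resulting spread. For a set $\Theta$ of hyperparameters, the robust optimum is
$$\mathrm{OPT}(\Theta)=\max_{|S|\le k}\ \inf_{\theta\in\Theta}\sigma_\theta(S).$$

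### 3.3 Dynamic Diffusion Networks

A dynamic network gains or loses one node or edge per time step, and a seed set is required after each step. The *incremental* setting allows only insertions.

### 3.4 Problem Statement and the Square-Root Barrier

The essential case is a *fair network*. It has a source $s$ and a target $t\neq s$, and every edge is either *sure* (probability $1$) or *fair* (probability $1/2$). Give the fair edges weights $w_e\in[0,1]$, and put
$$f=\mathbf 1[s\to t],\qquad W=\sum_e w_e^2,\qquad I=\sum_e w_e\,\mathrm{Inf}_e .$$
The $\pm1$ states of the fair edges are orthonormal, and their inner products with $f$ are $\mathrm{Inf}_e/2$. Since $\operatorname{Var}f\le1/4$, Bessel's inequality gives
$$\sum_e\mathrm{Inf}_e^2\le1,\qquad I\le\sqrt W. \tag{1}$$

**Problem 1.** *Is $I=o(\sqrt W)$ as $W\to\infty$, uniformly over all fair networks and weights?*

Monotonicity and locality of the diffusion do not suffice for this. Take a chain of $2r$ stages, each consisting of a fair edge in parallel with a path of two sure edges. The cascade reaches the end *within $3r$ steps* exactly when at least $r$ fair edges are open. For this event and unit weights, $I=\Theta(\sqrt W)$. So the answer is negative for cascades with a deadline.

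## 4 Solution

We answer Problem 1 positively. Throughout, $C$ denotes an absolute constant.

### 4.1 Algorithm

The algorithm is a tool for the proof. It explores the cascade while postponing a few open edges, which cuts the cascade into pieces called ponds.

The analysis has two parts. First, we vary the rate of postponement secretly at many scales. This shows that at some scale, the ponds that matter almost always have a single route onward to $t$. Second, at that scale we explore many additional ponds that the cascade does not enter. These use up edges but reveal almost nothing about $f$, so only a small share of $W$ is informative.

**Constants.** Fix $\beta\in(0,1/16]$ and set
$$\eta=\beta^4,\qquad K=2^{\lceil4/\eta\rceil},\qquad \kappa=\sqrt{\eta/K},\qquad A=e^{1+12K/\eta}.$$
An integer $J$, depending only on $\beta$, is chosen in Lemma 3. Put $R=12J^2K$ and $\varepsilon_j=R^{-j}$ for $1\le j\le J$.

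**Labels.** Each fair edge $e$ independently receives one label:

- $\infty$, with probability $1/2$;
- $j$, with probability $\varepsilon_jw_e/2$, for each $j\le J$;
- $j^*$, with probability $\kappa\varepsilon_jw_e/2$, for each $j\le J$;
- $0$, otherwise.

Sure edges have label $0$. An edge is open exactly when its label is not $\infty$. We also draw independent uniform bits $b(v,j)$ for all nodes $v$ and all $j\le J$.

The exploration is the call $\text{Pond}(s,J+1)$. It chooses edges in a fixed order, and it continues after reaching $t$.

> **Algorithm 1: Pond$(v,j)$**
>
> 1. If $j=1$, mark $v$ as reached. While an unexamined edge $e$ leaves a reached node, *examine* it: ask whether its effective label is $0$. If so, $e$ *passes* and its head is marked as reached. Otherwise $e$ becomes *pending*.
> 2. If $j>1$, call Pond$(v,j-1)$. Then, while some pending edge $a$ examined during this call has not been asked the level-$(j-1)$ question, ask it: is its effective label $j-1$? If so, $a$ is *released*, and if its head is unreached, call Pond$(\mathrm{head}(a),j-1)$.

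For $j\le J$, a call Pond$(v,j)$ is a *level-$j$ pond* with bit $b(v,j)$. We use the same word for the set of nodes it reaches. Its *length* is the sum of $w_e^2$ over the fair edges examined during the call. It is *young* while its length so far is at most $K/\varepsilon_j^2$.

The *effective label* of an edge is fixed at its examination. Label $j^*$ acts as $j$ if the current level-$j$ pond has bit $1$ and is young just before the examination, and acts as $0$ otherwise. All other labels act as themselves.

The edges of a level-$j$ pond that are still pending when it ends are *held*. They are exactly its edges of effective label at least $j$. Every level-$j$ pond except the first begins with the release of an edge of effective label at least $j$, called its *root*.

Every query concerns a single label. So, given the bits and the answers, the labels remain independent. The conditional expectation of $f$ is a martingale, and its expected squared increments over disjoint stages sum to at most $1/4$.

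An examined fair edge passes with probability in $[1/4,1/2]$. If it does not pass, it is closed with probability at least $2/3$. Hence, if $g_e$ is its conditional probability of being pivotal just before the examination, the martingale increment has conditional variance at least $\frac3{16}\cdot\frac49g_e^2$. Therefore
$$\mathbb E\sum_{e\text{ examined}}g_e^2\le3. \tag{2}$$

**Rehearsals.** Lemmas 3 and 1 will select a level $j$ and a length threshold $T$. The final part of the proof makes all bits known from the start and adds the following step. It runs just before the level-$j$ question is asked of an edge $a$ with unreached head.

> **Algorithm 2: Rehearse$(a)$**
>
> 1. Let $q$ be the conditional probability that $a$ has label $j$. *Nominate* $a$ if it has label $j$, and otherwise with probability $q(1-\beta)/(\beta(1-q))$. Reveal only whether $a$ is nominated.
> 2. If $a$ is nominated, simulate the level-$j$ pond that its release would start, making the required queries. Stop when that pond ends or its length exceeds $T$. Then reveal whether $a$ has label $j$.

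No earlier query, real or simulated, distinguishes label $j$ of $a$ from label $\infty$. Thus $q\le\varepsilon_j\le\beta$, and step 1 is well defined. A nominated edge has label $j$ with probability exactly $\beta$, independently of its rehearsal. Rehearsals add information but do not change the course of Algorithm 1.

### 4.2 Analysis

We build up to Theorem 1 through five lemmas. When a level $j$ is fixed, "pond" means level-$j$ pond and $\varepsilon=\varepsilon_j$. We first define the properties of ponds that we need.

**Decisive ponds.** Let $U$ be the reached set when pond $D$ ends. Let $\mathcal B$ be the set of nodes that reach $t$ by an open path lying outside $U$.

The *candidates* of $D$ are its held edges with head in $\mathcal B$, and $Y(D)$ is their total weight $\sum w_e$. Its *exits* are its open candidates. We call $D$ *decisive* if $t\notin U$ and no open edge leads from $U\setminus D$ to $\mathcal B$.

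If $D$ is decisive, every open $s$–$t$ path leaves $U$ for the last time through an exit. So a unique exit is pivotal. If there is no exit, then $f=0$ and every candidate is pivotal.

**Tame ponds.** Condition on all bits and on the history before a pond. Consider the *refined run* of the pond, in which each examination also reveals the effective label if it is below $j$. Let $P$ be its law.

Put $\chi_e=-1$ if the examined fair edge $e$ is held, and $\chi_e=1$ otherwise. The conditional probability of being held is $(1+r_e)/2$, where $r_e$ is known before the examination and
$$\varepsilon w_e\le r_e\le2\varepsilon w_e .$$
Let $Q$ be the law of a modified run, in which an edge is held exactly when it is closed. An open edge receives an effective label below $j$, with the same conditional distribution as under $P$. The edge states have the same law in both experiments, and the likelihood ratio of the runs is
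$$\Lambda=Q/P=\prod_e(1-r_e\chi_e)^{-1}.$$

We need one more ratio, defined on the unrefined answers of Algorithm 1. Let $\Lambda'$ be their likelihood with the pond's bit flipped, divided by their likelih ood with the true bit.

A pond is *tame* if its final length is at most $K/\varepsilon^2$ and both $\Lambda$ and $\Lambda'$ stay in $[1/A,A]$ throughout.

**Lemma 1.** *For each level there is $T\in[\varepsilon^{-2},K\varepsilon^{-2}]$ such that the expected number of ponds that are longer than $T$ or not tame is at most $\eta W/T$.*

*Proof.* The lengths sum to at most $W$. A pond of length $L$ satisfies $\sum_i2^i\varepsilon^{-2}\mathbf 1[L>2^i\varepsilon^{-2}]\le2L$. Hence, for some $1\le i\le\lceil4/\eta\rceil$ and $T=2^i\varepsilon^{-2}$, the expected number of ponds longer than $T$ is at most $\eta W/(2T)$.

Let $\ell$ be the conditional expected length of a pond. By the chain rule, the relative entropy associated with $\Lambda$ is at most $\mathbb E_P\sum r_e^2\le4\varepsilon^2\ell$.

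Flipping the bit moves probability at most $\kappa\varepsilon w_e/2$ between two refined outcomes, which have probabilities at least $1/4$ and $1/2$. By the chain rule and data processing, the relative entropy associated with $\Lambda'$ is at most $2\varepsilon^2\ell$.

Each ratio is a martingale, and its relative entropy is the final expectation of $\psi(x)=x-1-\log x$. This function is convex, nonnegative, and at least $\log A-1$ outside $[1/A,A]$. By optional stopping, the probability that either ratio leaves that interval is at most
$$\frac{6\varepsilon^2\ell}{\log A-1}\le\frac{\eta\ell}{2T}.$$
Summing over ponds finishes the proof. ∎

We next show that decisive ponds rarely have very many candidates.

**Lemma 2.** *There is $C_1=C_1(\beta)$ such that, at each level,*
$$\mathbb E\sum_{D\text{ tame and decisive}}Y(D)\le C_1\sqrt W .$$

*Proof.* Condition on all bits and on the history before a pond. Stop its refined run when the pond ends, its length exceeds $K/\varepsilon^2$, or $\Lambda$ leaves $[1/A,A]$. At that time $\Lambda\in[1/(2A),2A]$.

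Let $M$ be the conditional expectation of $f$ at the start. Let $M_P$ and $M_Q$ be its conditional expectations at the stop in the two experiments. Then $\mathbb E_PM_P=\mathbb E_QM_Q=M$. Also $M_P\ge M_Q$, since held edges are closed under $Q$.

Let $\ell$ be the expected length under $P$, let $v=\mathbb E_P(M_P-M)^2$, and let $Z=\sum r_e\chi_e$. Since $\sum r_e^2\le8K$, we have $|Z|\le\log(2A)+8K$. Orthogonality of martingale increments gives
$$\mathbb E_QZ^2\le8A\varepsilon^2\ell,\qquad \mathbb E_P(\Lambda-1)^2\le8A^2\varepsilon^2\ell .$$

Under $Q$, the variable $\chi_e$ is the state of $e$. Therefore $\mathbb E_Q[Zf]$ is the expected sum of $r_e$ over examined edges that are closed and pivotal. A decisive pond has no exit under $Q$, so all its candidates are such edges. It follows that
$$\varepsilon\,\mathbb E_Q[Y;\text{ the pond ends and is decisive}]\le\mathbb E_Q[Zf]=\mathbb E_Q[Z(M_Q-M)].$$
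The right side is at most
$$\mathbb E_Q\big[|Z|\,|M_P-M|\big]+\big(\log(2A)+8K\big)\,\mathbb E_Q[M_P-M_Q].$$
Moreover, $\mathbb E_Q[M_P-M_Q]=\mathbb E_P[(\Lambda-1)(M_P-M)]$. By Cauchy–Schwarz, both terms are $O_\beta(\varepsilon\sqrt{\ell v})$.

Given a completed run, the candidate set and decisiveness have the same joint law in both experiments. Since $P\le AQ$ on tame runs, we get $\mathbb E_P[Y;\text{tame and decisive}]=O_\beta(\sqrt{\ell v})$.

Summed over ponds, $\mathbb E\sum\ell\le W$ and $\mathbb E\sum v\le1/4$. Cauchy–Schwarz completes the proof. ∎

The next lemma is where the many scales are used.

**Lemma 3.** *If $J$ is large enough in terms of $\beta$, there is a level $j$ at which the expected number of tame decisive ponds with at least two exits is at most $\kappa\varepsilon_j\sqrt W$.*

*Proof.* Consider the moment before a fair edge $e$ is examined. One pond is in progress at each level. Call the bits of the young ones *hidden*, and denote them by $b=(b_j)$.

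Let $H$ consist of the answers so far and the other bits of ponds already started. It determines $e$ and which bits are hidden. Let $\nu$ be the law of $b$ given $H$, and put $g(b)=\Pr(e\text{ is pivotal}\mid H,b)$.

**Step 1: $g$ is decreasing.** Change $b_j$ from $0$ to $1$, keeping $H$ fixed. This alters only the conditional states of the pending edges $e'$ of the current level-$j$ pond.

Put $\rho_{e'}=\kappa\varepsilon_jw_{e'}/2$. The probability of the answers about $e'$ increases by $\rho_{e'}$. So the conditional probability that $e'$ is closed is multiplied by at most $1-\rho_{e'}$. We can thus obtain the configuration for $b_j=1$ from the one for $b_j=0$ by opening each such edge independently, with probability at least $\rho_{e'}$.

The tail of $e$ is reached. Hence $e$ is pivotal exactly when, without $e$, its head reaches $t$ and $s$ does not. A path from its head to $t$ then avoids all reached nodes, so it uses no pending edge. Opening pending edges therefore cannot create pivotality, and
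$$\partial_jg:=g|_{b_j=0}-g|_{b_j=1}\ge0 .$$
Let $\mathcal P$ be the set of closed pivotal edges. If $e\in\mathcal P$ and another member of $\mathcal P$ is opened, then $e$ ceases to be pivotal. Consequently,
$$\partial_jg\ \ge\ \mathbb E\Big[\mathbf 1[e\in\mathcal P]\Big(1-\prod_{e'}(1-\rho_{e'})\Big)\ \Big|\ H,\ b_{-j},\ b_j=0\Big], \tag{3}$$
where $e'$ ranges over the members of $\mathcal P$ examined earlier in the current level-$j$ pond.

**Step 2: the hidden bits are nearly independent.** Up to normalization, $\nu(b)$ is a product over examined edges of the probability of their answers. Each factor that involves hidden bits is affine in them and at least $1/4$. The coefficient of $b_j$ is $\pm\kappa\varepsilon_jw_{e'}/2$ if $e'$ was examined in the current level-$j$ pond, and $0$ otherwise.

So, for $i<j$, every mixed second difference of $\log\nu$ in $b_i,b_j$ has absolute value at most
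$$4\varepsilon_i\varepsilon_j\cdot K/\varepsilon_i^2\le4K/R .$$
Thus $\log\nu$ is within $2J^2K/R=1/6$ of an affine function. In particular, $\nu$ is within a factor $2$ of a product measure $\tilde\nu$.

Define $d_j(H)=0$ if $b_j$ is not hidden, and otherwise
$$d_j(H)=\sum_{b_{-j}}\min\{\nu(b_{-j},0),\nu(b_{-j},1)\}\,\partial_jg .$$
With $q_j=\tilde\nu(b_j=1)$, Step 1 gives $d_j\le2\sqrt{q_j(1-q_j)}\,\mathbb E_{\tilde\nu}\partial_jg$. Bessel's inequality for $\tilde\nu$ now yields
$$\sum_jd_j^2\le4\,\mathbb E_{\tilde\nu}g^2\le8\,\mathbb E_\nu g^2 .$$
Let $\mathcal D_j=\mathbb E\sum_ew_ed_j$, where the sum is over examinations. By Cauchy–Schwarz and (2), $\sum_j\mathcal D_j\le\sqrt{24JW}$. Fix a level $j$ with
$$\mathcal D_j\le5\sqrt{W/J}. \tag{4}$$

**Step 3: counting exits.** Call a pond *admissible* if its final length is at most $K/\varepsilon^2$ and $\Lambda'$ stays in $[1/A,A]$. Tame ponds are admissible. For given answers, admissibility does not depend on the pond's own bit.

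For an edge set $F$, let $\phi(F)$ be the probability of selecting at least two edges when each $e\in F$ is selected independently with probability $\rho_e$.

During an admissible pond, the minimum in $d_j$ is at least $\nu(b_{-j},0)/A$. Sum (3) over examinations, and take a union bound over the later of two selected edges. This gives
$$\mathbb E\sum_{D\text{ admissible, bit }0}\phi(\text{members of }\mathcal P\text{ examined in }D)\le\tfrac12A\kappa\varepsilon\,\mathcal D_j . \tag{5}$$

Now fix the answers through the end of an admissible pond, and all other bits. Condition on the pond being decisive, with a candidate set $F$ of weight at most $\lambda/\varepsilon$. This conditioning has the same probability for both values of its bit, and is independent of the states of its held edges.

Each held edge is open with probability at most $2\varepsilon w_e$. Writing $\Pi=\sum_{\{e,e'\}\subseteq F}w_ew_{e'}$, we have for either bit
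$$\Pr(\text{at least two exits})\le4\varepsilon^2\Pi,\qquad\Pr(\text{no exit})\ge e^{-4\lambda}.$$
Also $\phi(F)\ge\frac14\kappa^2\varepsilon^2e^{-\lambda}\Pi$, and $F\subseteq\mathcal P$ when there is no exit.

The fixed answers are at most $A$ times as likely with bit $1$ as with bit $0$. By (4) and (5), the expected number of admissible decisive ponds with $Y\le\lambda/\varepsilon$ and at least two exits is at most
$$(1+A)\cdot16\kappa^{-2}e^{5\lambda}\cdot\tfrac12A\kappa\varepsilon\,\mathcal D_j\le80A^2\kappa^{-1}e^{5\lambda}\,\varepsilon\sqrt{W/J}.$$
By Lemma 2, the tame decisive ponds with $Y>\lambda/\varepsilon$ number at most $C_1\varepsilon\sqrt W/\lambda$ in expectation. Choose $\lambda=2C_1/\kappa$, and then $J$ large enough. ∎

From now on, fix this level $j$ and the threshold $T$ of Lemma 1. Put $u=\sqrt{\eta W/T}$, so that
$$\kappa\varepsilon\sqrt W\le u\le\beta^2\varepsilon\sqrt W .$$
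Assume $W\ge W_0(\beta):=KR^{2J}/\eta$, which ensures $u\ge1$.

A pond is *regular* if it has a root and that root has label exactly $j$. It is *good* if it is regular, tame, and of length at most $T$. A rehearsal is *good* if the pond it simulates would be good, and *bad* otherwise. This is known when the rehearsal stops. By Lemma 1,
$$\mathbb E\,\#\{\text{bad rehearsals}\}\le u^2/\beta. \tag{6}$$

For a nominated edge $a$, let $G_a$ be its conditional probability of being pivotal at the end of its rehearsal. If $a$ does not have label $j$, it is open with probability at most $2\varepsilon\le\beta$. Revealing whether it has label $j$ therefore gives a martingale increment of variance at least $\beta(1-\beta)^3G_a^2\ge\beta G_a^2/4$. Hence
$$\mathbb E\sum_aG_a^2\le1/\beta. \tag{7}$$

Call a pond $D$ with root $a$ *bypassed* if $s\to t$ survives the deletion of $a$ but not the deletion of the nodes of $D$. Call an open, pivotal, held edge a *pivotal exit*. A conservation argument shows that bypassed ponds are rare.

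**Lemma 4.** *Each of the following has expectation at most $6u$:*

*(a) the number of ponds that are not good and have a pivotal exit;*

*(b) the number of good bypassed ponds.*

*Proof.* Let $x$ be the number of tame decisive ponds with at least two exits. By Lemma 3, $\mathbb Ex\le u$.

Let $y$ be the number of ponds that are not good and have a pivotal root. A root whose label is not $j$ has label $j^*$ or a label of a higher level. Labels are independent of pivotality, so by (1) these roots contribute at most $\kappa\varepsilon\sqrt W\le u$ to $\mathbb Ey$. Regular ponds contribute $\beta\,\mathbb E\sum_{a\text{ bad}}G_a$, which is at most $u$ by (6) and (7). Thus $\mathbb Ey\le2u$.

The head of an open pivotal edge can be reached only through that edge. So the pivotal exits are exactly the pivotal roots. Open pivotal edges lie in series, and the tail of a later one cannot be reached while an earlier one is held. So each pond has at most one pivotal exit.

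It follows that two counts are equal: the number of ponds with a pivotal exit but no pivotal root, and the number with a pivotal root but no pivotal exit. Call this number $N$.

Consider a pond $D$ that has a pivotal root and does not contain $t$. It is decisive, because all of $U\setminus D$ is reachable without the root. It has an exit because $f=1$. If it has no pivotal exit, then it has at least two exits. Therefore $N\le1+x+y$.

The count in (a) is at most $N+y$.

A bypassed pond has no pivotal root. Unless it contains $t$, it is decisive, since an open edge from $U\setminus D$ to $\mathcal B$ would give an $s$–$t$ path avoiding $D$. It then has either a pivotal exit or at least two exits. So the count in (b) is at most $1+x+N$. ∎

We can now settle Problem 1.

**Lemma 5.** *If $W\ge W_0(\beta)$, then $I\le C\sqrt{\beta W}$.*

*Proof.* Algorithm 1 examines every pivotal edge. Call an examination *early* if it occurs in a regular pond whose length so far is at most $T$, and *late* otherwise. Split $I=I_{\rm early}+I_{\rm late}$ accordingly.

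**Late examinations.** The event that $e$ is pivotal and examined late is independent of the label of $e$. With probability $\varepsilon w_e/2$ that label is $j$. In this case $e$ is a pivotal exit of a pond that is not good. By Lemma 4(a),
$$I_{\rm late}\le12u/\varepsilon\le12\beta^2\sqrt W .$$

**Early examinations.** An edge examined early was already examined in the rehearsal of its pond. So the first query about it occurs in some rehearsal.

For the rehearsal of $a$, let $\Delta_a$ be the increment of the conditional expectation of $f$. Put
$$X_a=\sum_ew_e\big(\mathbf 1[e\text{ passes}]-\Pr(e\text{ passes}\mid\text{past})\big),$$
where the sum is over fair edges queried for the first time in this rehearsal. As in the proof of (2), each such query contributes at least $\frac3{16}\cdot\frac23w_eg_e$ to the covariance of $X_a$ and $\Delta_a$. Hence
$$I_{\rm early}\le8\,\mathbb E\sum_aX_a\Delta_a . \tag{8}$$
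Each edge has one first query, and each rehearsal has length at most $2T$. By orthogonality and Burkholder's inequality,
$$\mathbb E\sum_aX_a^2\le W/4,\qquad\mathbb E\sum_aX_a^4\le CTW. \tag{9}$$

Let $\Delta_a^0$ be the increment, over the same rehearsal, of the conditional probability that $s\to t$ *with $a$ deleted*. Let $\bar G_a$ be the conditional expectation of $G_a$ at nomination. Let $\beta_a\le2\beta$ be the conditional probability that $a$ is open. The rehearsal does not query $a$, so
$$\Delta_a=\Delta_a^0+\beta_a(G_a-\bar G_a). \tag{10}$$
By (7) and (9), the second term of (10) contributes at most $\sqrt{\beta W}$ to $\mathbb E\sum_aX_a\Delta_a$. Also, (7) and (10) give
$$\mathbb E\sum_a(\Delta_a^0)^2\le\tfrac12+8\beta\le1. \tag{11}$$

Suppose the rehearsal is good and finds the node set $D$. It has queried only edges leaving $D$. For this fixed set, the conditional probability that $s\to t$ avoiding $D$ is thus the same before and after the rehearsal. Since $D$ contains the head of $a$, this probability is at most the initial probability that $s\to t$ without $a$. Therefore
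$$\Delta_a^0\le\Pr\big(s\to t\text{ without }a,\text{ but not avoiding }D\ \big|\ \text{all answers so far}\big).$$

The event on the right does not depend on the label of $a$. With probability $\beta$ that label is $j$, and the event then says that $D$ is a good bypassed pond. By Lemma 4(b), good rehearsals contribute at most $6u/\beta$ to $\mathbb E\sum_a(\Delta_a^0)_+$. By (6) and (11), bad rehearsals contribute at most $u/\sqrt\beta$.

Each $\Delta_a^0$ has conditional mean zero, so
$$\mathbb E\sum_a|\Delta_a^0|\le14u/\beta .$$
Hölder's inequality, with (9) and (11), now gives
$$\mathbb E\sum_a|X_a\Delta_a^0|\le\Big(\mathbb E\sum_aX_a^4\Big)^{1/4}\Big(\mathbb E\sum_a(\Delta_a^0)^2\Big)^{1/4}\Big(\mathbb E\sum_a|\Delta_a^0|\Big)^{1/2}\le C(TW)^{1/4}\sqrt{u/\beta}.$$
Since $u=\beta^2\sqrt{W/T}$, the last expression equals $C\sqrt{\beta W}$. Substituting in (8) completes the proof. ∎

Removing the restriction to fair networks gives the main result. Write $v_e=p_e(1-p_e)$ and $\|z\|_p=(\sum_ev_ez_e^2)^{1/2}$.

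**Theorem 1.** *For every $\delta>0$ there is a constant $C_\delta$ such that, for every directed IC network, seed set $S$, target $t$, and real vector $z$,*
$$\sum_ev_e|z_e|\,\mathrm{Inf}_e\le\delta\|z\|_p+C_\delta\|z\|_\infty . \tag{12}$$
*Moreover, if $p'$ is obtained by adding $z_e$ to the log-odds of each $p_e$, then*
$$\big|\Pr_{p'}(S\to t)-\Pr_p(S\to t)\big|\le\delta\|z\|_p+C_\delta\|z\|_\infty . \tag{13}$$

*Proof.* Attach a new source to $S$ by sure edges. Choose $\beta$ so that the factor $C\sqrt\beta$ in Lemma 5 is at most $\delta$.

In a fair network, rescale the weights $|z_e|$ to have maximum $1$. Apply Lemma 5 if $W\ge W_0$, and (1) otherwise. This yields
$$\sum_{e\text{ fair}}|z_e|\,\mathrm{Inf}_e\le\delta\Big(\sum_{e\text{ fair}}z_e^2\Big)^{1/2}+\sqrt{W_0}\,\|z\|_\infty .$$

For general $p$, let $h_e=\min(p_e,1-p_e)\in[v_e,2v_e]$. Independently make $e$ fair with probability $2h_e$, sure with probability $p_e-h_e$, and absent otherwise. The edge states keep their original law. Averaging the last inequality and applying Jensen's inequality gives
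$$\sum_e2h_e|z_e|\,\mathrm{Inf}_e\le2\delta\|z\|_p+\sqrt{W_0}\,\|z\|_\infty ,$$
which implies (12).

For (13), we may take $C_\delta\ge1$ and hence assume $\|z\|_\infty\le1$. Shift the log-odds by $\tau z$, for $\tau\in[0,1]$. The derivative of the connection probability in $\tau$ is $\sum_ev_ez_e\mathrm{Inf}_e$, evaluated at the shifted probabilities. Along this path each $v_e$ grows by a factor of less than $4$. Integrating (12), with $\delta/2$ in place of $\delta$, proves (13). ∎

**Remarks:**

**(1)** The constant $C_\delta$ is effective, but it is a tower of exponentials of fixed height in $1/\delta$. The theorem is an asymptotic statement and gives no useful numerical bound at practical network sizes.

**(2)** The deadline example of §3.4 breaks Step 1 of Lemma 3. With a deadline, opening a pending edge can make a later edge pivotal by delivering the cascade to it sooner.

**(3)** Undirected networks are included. Replace $\{u,v\}$ by one random edge $x\to y$ between new nodes, with sure edges from $u,v$ to $x$ and from $y$ to $u,v$.

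## 5 Consequences

### 5.1 Robust and Dynamic Seeding

Fix an estimate $\theta_0\in\Theta$ in the logistic model. The Fisher information in one observation of every edge is
$$\mathcal F=\sum_ev_e(\theta_0)\,x_ex_e^\top .$$

**Corollary 1.** *For all $\delta,\rho>0$ there is $\gamma>0$ with the following property. Suppose that every $\theta\in\Theta$ satisfies*
$$(\theta-\theta_0)^\top\mathcal F(\theta-\theta_0)\le\rho^2\qquad\text{and}\qquad\max_e|x_e^\top(\theta-\theta_0)|\le\gamma. \tag{14}$$
*Then $|\sigma_\theta(S)-\sigma_{\theta_0}(S)|\le\delta n$ for all $S$ and all $\theta\in\Theta$. In particular, every $\alpha$-approximate seed set $\hat S$ for $\theta_0$ satisfies*
$$\inf_{\theta\in\Theta}\sigma_\theta(\hat S)\ge\alpha\,\mathrm{OPT}(\Theta)-\delta n .$$

*Proof.* Apply (13) with $z_e=x_e^\top(\theta-\theta_0)$ and parameter $\delta'=\delta/(2\rho)$. Take $\gamma=\delta/(2C_{\delta'})$ and sum over targets. The second claim follows because $\mathrm{OPT}(\Theta)\le\max_{|S|\le k}\sigma_{\theta_0}(S)$. ∎

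The first condition in (14) describes the usual confidence ellipsoid. The second says that no single edge is very uncertain. For fixed $d$ and large $m$, both hold for a box of radius $O(m^{-1/2})$ around $\theta_0$.

In the incremental setting, Peng (2021, Theorem 3.1) maintains a $(1-1/e-\epsilon)$-approximate seed set at all time steps, with probability $1-\zeta$ and amortized update time $O(k\epsilon^{-3}\log^4(n/\zeta))$. Run his algorithm at $\theta_0$ alone. At every step where (14) holds, its $k$ seeds have robust value at least $(1-1/e-\epsilon)\mathrm{OPT}(\Theta)-\delta n$. No extra seeds or sampled hyperparameters are needed.

### 5.2 Parameter Sensitivity Analysis

Put $\xi(m)=\inf_{\delta>0}(\delta/2+C_\delta/\sqrt m)$, so that $\xi(m)\to0$. For every logistic network with at most $m$ edges, (13) gives
$$|\sigma_\theta(S)-\sigma_{\theta'}(S)|\le n\sqrt m\,\xi(m)\,\|\theta-\theta'\|_1 .$$

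A uniform grid of $\lceil Bd\sqrt m\,\xi(m)/\delta\rceil^d$ points therefore represents $[-B,B]^d$ up to an error $\delta n$ in every spread. For fixed $B$, $d$ and $\delta$, it has $o(m^{d/2})$ points. The classical bound gives $O(m^{d/2})$, and Saha et al. prescribe order $m^d\log m$ at this accuracy. The same grid serves every time step with at most $m$ edges, under both insertions and deletions.

We finish with random noise. A sequence of events is *noise sensitive* if, for each fixed $\epsilon>0$, the covariance of the event before and after independently resampling each edge with probability $\epsilon$ tends to zero.

**Corollary 2.** *In any sequence of fair directed networks with $\max_e\mathrm{Inf}_e\to0$ over the fair edges, the events $\{s\to t\}$ are noise sensitive.*

*Proof.* Apply (12) with $z_e=\mathrm{Inf}_e$ on the fair edges and $z_e=0$ elsewhere. With (1), this gives $\sum_e\mathrm{Inf}_e^2\le2\delta+4C_\delta\max_e\mathrm{Inf}_e$ for every $\delta>0$. So the sum of squared influences tends to zero. By the theorem of Benjamini, Kalai, and Schramm (1999), this implies noise sensitivity. ∎

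## 6 Conclusion

We proved that no sequence of directed independent cascade networks attains the square-root sensitivity bound under perturbations spread over a growing number of edges. At the scale of estimation error described by (14), robust seeding therefore reduces to ordinary seeding with a vanishing additive loss per node, in static and dynamic networks alike. Two questions remain for general directed networks: whether the saving is a power of $m$, and whether the additive error can be made relative to the spread.
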